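# LINEAR CONVERGENCE WITH ONE FACTORIZATION AT SINGULAR POINTS OF ANALYTIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chord method and the MRV method with bounded parameter factor the Jacobian only once, but converge sublinearly at the simplest singular roots. We give a stationary iteration that also solves only systems with the matrix $F'(x^0)$. Its right-hand sides use finitely many higher derivatives. For analytic $F$ we prove that, whenever the continuous Newton flow leads from $x^0$ to a root, the iteration converges R-linearly to that root with any prescribed ratio, for suitable integer parameters depending on $F$, $x^0$ and the ratio. The root may have any corank and multiplicity, and need not be isolated or close to $x^0$. In Banach spaces, the derivative at the root is assumed to be Fredholm. For starting points near the end of the trajectory we obtain explicit estimates that do not depend on the dimension.

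*AMS Mathematics Subject Classification (2020):* 65H10, 65H20, 65J15

*Key words and phrases:* singular root, frozen Jacobian, modified right-hand side, Newton flow, linear convergence

## 1. Introduction

We study the equation

$$F(x)=0, \tag{1}$$

where $F:D\subset E\to Y$ is of class $C^\infty$, $D$ is open, and $E,Y$ are real Banach spaces. Complex spaces are regarded as real ones. The main case is $E=Y=\mathbb R^n$. Let $A=F'(x^0)$ be invertible. The MRV method of Krejić and Lužanin [14] keeps $A$ and modifies the right-hand side:

$$A(x^{k+1}-x^k)=\big(\alpha_k(F'(x^k)-A)-I\big)F(x^k). \tag{2}$$

For $\alpha_k=0$ this is the chord method.

Suppose that $F'(x^*)$ has a one-dimensional null space at the root $x^*$, and that a second-order nondegeneracy condition holds. Decker and Kelley [5] proved that the chord method then converges, from a narrow cone, with error of order $1/k$. Lužanin and Lukić [18] obtained the same rate for (2) with bounded $\alpha_k$. Broyden's method can also be run with one factorization, and converges linearly with ratio $(\sqrt5-1)/2$ on this class [6, 19]. At more degenerate roots even Newton's method may diverge [10]. Section 3 gives a root at which (2) fails from almost every starting point, whatever the parameters $\alpha_k$.

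This leaves the question of which singular roots can be computed at a linear rate by changing only right-hand sides, with a fixed amount of work per step. We say that $x^0$ *leads to* $x^*$ if there is a continuous path $x:[0,1]\to D$ such that

$$F(x(\lambda))=\lambda F(x^0),\qquad x(1)=x^0,\qquad x(0)=x^*, \tag{3}$$

and $F'(x(\lambda))$ is invertible for $\lambda>0$. Equivalently, the trajectory of the Newton flow $\dot x=-F'(x)^{-1}F(x)$ from $x^0$ converges to $x^*$.

The main result, Theorem 2.6, says that for analytic systems in finite dimension this condition suffices. At an isolated root of a holomorphic system it holds almost everywhere in a full neighborhood (Corollary 2.7). On the cones of [5, 18], and on their analogues in any corank, two solves per step give a ratio that tends to zero with the size of the cone (Corollary 2.9).

The idea is to iterate on a short Taylor polynomial, or *jet*, of the path $s\mapsto x(s^c)$ at its singular end $s=0$. Corrections are computed at the regular end $s=1$, where only $A$ has to be inverted, and are extrapolated back.

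The parameters are positive integers $c,\ell,m,K$ with $K\ge m$, and real weights $\omega_{i,j}$, $0\le j<i$. We write $Tf$ for the Taylor polynomial of $f$ at $0$ of degree less than $\ell$, and $[h^j]$ for the Taylor coefficient of $h^j$.

**Algorithm. Jet-MRV:**

- *Step 0.* Put $\xi_0=x^0$ and solve
$$A\xi_j=\binom cj F(x^0)-[h^j]F(\xi_0+\dots+\xi_{j-1}h^{j-1}),\qquad 1\le j<K.$$
Put $H_j=[h^j]F'(\xi_0+\dots+\xi_jh^j)$ for $1\le j<m$, and
$$p^1(s)=T\sum_{j<K}\omega_{K,j}\,\xi_j(s-1)^j.$$

Then, for $k=1,2,\dots$, output $x^k=p^k(0)$ and do the following.

- *Step 1.* Write the polynomial $T[F(p^k(s))-s^cF(x^0)]$ as $\sum_j r_j(s-1)^j$.
- *Step 2.* Solve
$$Au_j=r_j-\sum_{i=1}^jH_iu_{j-i},\qquad 0\le j<m.$$
- *Step 3.* Put $p^{k+1}(s)=p^k(s)-T\sum_{j<m}\omega_{m,j}\,u_j(s-1)^j$.

Each iteration updates $\ell$ vectors and makes $m$ solves with $A$. It uses derivatives of $F$ of order less than $\ell$ at $x^k$, and products with the fixed operators $H_j$. No rank or null space is computed.

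Two choices of weights will be used. *Plain weights* are $\omega_{i,j}=1$. With these, $c=\ell=m=1$ and $K=2$ give the chord method. *Summation weights* are any real weights such that

$$\pi_i(\zeta):=\sum_{j<i}\omega_{i,j}\zeta^j\longrightarrow\frac1{1-\zeta}\quad\text{locally uniformly on }\mathbb C\setminus[1,\infty). \tag{4}$$

They exist by Runge's theorem and can be fixed once for all problems.

The closest work on general singularities is of two kinds.

Deflation [16, 12] gives local quadratic convergence at isolated roots. It builds an enlarged system from rank or multiplicity information. Special classes are treated more cheaply in [17, 15], and in corank one the conditions of [17] amount to the vanishing of $F$ on the jet of a curve.

Endgames [20, 3] extrapolate the Puiseux series of a homotopy path from successive samples, and the substitution $\lambda=s^c$ comes from them. The recent endgame [13] converges superlinearly in corank one, with new Jacobians at each step. Gauss–Newton iteration on truncated series is studied in [1].

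These methods do not work with the single matrix $F'(x^0)$. Step 0 is the usual recursion of the asymptotic numerical method [4], and (4) is the classical device for summing a power series in its star [11]. Summation alone would need derivatives of unbounded order and unbounded storage as the accuracy increases. Steps 1–3 keep both fixed.

The proofs borrow the substitution of Tougeron's implicit function theorem [22], whose consequences for jets appear in [7], and the algebra of matrix factorizations [8]. The jets converge to a manifold of solutions, a situation treated in [23] with truncated pseudoinverses.

We need one more notion. Let $b\in Y$. A *chart of type* $(c,\ell)$ at $x^*$ is a $C^\infty$ map $\Gamma$ from a neighborhood of $(0,0)\in\mathbb R\times Y$ into $D$ such that

$$F(\Gamma(t,\beta))=t^cb+t^\ell\beta,\qquad \Gamma(0,\beta)=x^*, \tag{5}$$

and $F'(\Gamma(t,0))$ is invertible for $t>0$. Charts enter only the analysis.

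A number $M\ge1$ is a *bound of order* $j$ if $\Gamma$ is defined for $|t|,\|\beta\|<1/M$, $F$ is defined for $\|x-x^*\|<1/M$, and their derivatives of orders $1,\dots,j$ are bounded by $M$ on these sets. By continuity, every chart has a bound of each order.

We shall use three classical facts.

**Theorem 1.1.**

(i) [2] *Near any of its points, an analytic subset of a finite-dimensional complex manifold is a finite union of pure-dimensional components, irreducible at that point. Suppose that one component is a curve, and that a holomorphic function $\lambda$ vanishes at the point but not identically on this curve. Then the curve has a local holomorphic parametrization in which $\lambda=t^c$ for some integer $c\ge1$.*

(ii) [9, Chapter XI] *Let $J(t)$ be a holomorphic operator function near $0$. Suppose that $J(0)$ is Fredholm and $J(t)$ is invertible at points arbitrarily close to $0$. Then $J(t)$ is invertible for all small $t\ne0$, and $t^\nu J(t)^{-1}$ is holomorphic at $0$ for some integer $\nu\ge1$.*

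(iii) [2] *Let $x^*\in\mathbb C^n$ be an isolated root of multiplicity $\mu$ of a holomorphic map $F$ into $\mathbb C^n$. There are a connected neighborhood $U$ of $x^*$ containing no other root, a ball $B$ centered at $0$, and a holomorphic function $\Delta\not\equiv0$ on $B$, such that $F:U\to B$ is proper and is a locally biholomorphic $\mu$-sheeted covering over $\{\Delta\neq0\}$.*

## 2. Main Result

In the first four lemmas a chart is fixed. Put

$$\gamma(t)=\Gamma(t,0),\qquad J(t)=F'(\gamma(t)),\qquad G(t)=\partial_\beta\Gamma(t,0).$$

Differentiating (5) and using the invertibility of $J(t)$ for $t>0$, we get

$$J(t)G(t)=t^\ell I,\qquad G(t)J(t)=t^\ell I\qquad(t\ge0). \tag{6}$$

Let $\mathcal P_E$ and $\mathcal P_Y$ be the spaces of polynomials in $t$ of degree less than $\ell$, with coefficients in $E$ and $Y$ respectively. The norm of a polynomial is the sum of the norms of its coefficients. For smooth $f$, define the smooth function $Qf$ by $f=Tf+t^\ell Qf$.

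Put $p^*=T\gamma$. For $p\in\mathcal P_E$ near $p^*$ and $\beta\in\mathcal P_Y$ near $0$, let

$$\Phi(p)=T[F(p(t))-t^cb],\qquad \Psi(\beta)=T[\Gamma(t,\beta(t))].$$

Since $T[F\circ f]$ depends only on $Tf$, (5) gives

$$\Psi(0)=p^*,\qquad \Phi(\Psi(\beta))=0,\qquad \Psi(\beta)(0)=x^*. \tag{7}$$

For $\delta\in\mathcal P_E$ and $r\in\mathcal P_Y$ define

$$L\delta=T(J\delta),\quad \hat L\delta=TQ(J\delta),\quad Vr=T(Gr),\quad \hat Vr=TQ(Gr).$$

Then $L=\Phi'(p^*)$ and $V=\Psi'(0)$.

A bound of order $2\ell$ controls these four operators, and also the first two derivatives of $\Phi$ and $\Psi$ on balls of controlled radius. The constants in Lemmas 2.2 and 2.3 depend only on $\ell$ and such a bound.

**Lemma 2.1.** *We have*

$$VL=0,\qquad LV=0,\qquad \hat VL+V\hat L=I,\qquad \hat LV+L\hat V=I. \tag{8}$$

*Proof.* By (6),

$$t^\ell\delta=GJ\delta=G\,L\delta+t^\ell G\,Q(J\delta).$$

Applying $T$ gives $VL\delta=0$. Applying $TQ$ gives $\delta=\hat VL\delta+V\hat L\delta$. The other two identities follow by exchanging $J$ and $G$. □

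The next lemma shows that the residual of a jet bounds the error in the root linearly, although $F(x)$ itself need not.

**Lemma 2.2.** *There are $\varepsilon_1,C>0$ such that $\|p-p^*\|\le\varepsilon_1$ implies*

$$\|p(0)-x^*\|\le C\|\Phi(p)\|,\qquad \|V\Phi(p)\|\le C\|p-p^*\|\,\|\Phi(p)\|. \tag{9}$$

*Proof.* The map $\delta\mapsto\Psi(\hat L\delta)+\hat VL\delta$ sends $0$ to $p^*$, and by (8) its derivative there is $I$. By the inverse function theorem, every $p$ near $p^*$ can be written as

$$p=\Psi(\hat L\delta)+h,\qquad h=\hat VL\delta,\qquad \|\delta\|\le2\|p-p^*\|.$$

By (8), $Lh=L\delta$. Also $\|h\|\le\|\hat V\|\|L\delta\|$. Hence (7) yields

$$\Phi(p)=\int_0^1\Phi'\big(\Psi(\hat L\delta)+\theta h\big)h\,d\theta=L\delta+O(\|\delta\|\,\|L\delta\|).$$

For small $\varepsilon_1$ it follows that $\|L\delta\|\le2\|\Phi(p)\|$. The first estimate now follows from $p(0)-x^*=h(0)$. The second follows by applying $V$ to the last display, since $VL=0$. □

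**Lemma 2.3.** *There is $C_0\ge1$ with the following property. Let $S:\mathcal P_Y\to\mathcal P_E$ satisfy*

$$\|Sr-\hat Vr\|\le\varepsilon\|r\|+\Lambda\|Vr\|\qquad(r\in\mathcal P_Y), \tag{10}$$

*where $\varepsilon\ge0$ and $\Lambda\ge1$. Consider $p^{k+1}=p^k-S\Phi(p^k)+e^k$, and put $d=\|p^1-p^*\|+\sum_k\|e^k\|$. If*

$$C_0(\varepsilon+\Lambda d)\le q\le\tfrac12,$$

*then all iterates are defined, and*

$$\|p^k(0)-x^*\|\le C_0\Big(q^{k-1}\|p^1-p^*\|+\sum_{j<k}q^{k-1-j}\|e^j\|\Big). \tag{11}$$

*Proof.* Increase the constant $C\ge1$ of Lemma 2.2 so that it bounds $L,\hat L,\hat V$, and also $\Phi',\Phi''$ on the ball $\|p-p^*\|\le\varepsilon_1$. Put

$$C_1=1+4C^2,\qquad C_0=\max\{4C^2C_1,\;C_1/\varepsilon_1\},\qquad r^j=\Phi(p^j).$$

Then $C_1d\le\varepsilon_1$ and $\|r^1\|\le C\|p^1-p^*\|$. We prove by induction on $k$ that

$$\|p^j-p^*\|\le C_1d\quad(j\le k),\qquad \|r^{j+1}\|\le q\|r^j\|+C\|e^j\|\quad(j<k). \tag{12}$$

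The case $k=1$ is clear. Assume (12) for $k$. For $j\le k$, (9) and (10) give

$$\|Vr^j\|\le CC_1d\|r^j\|,\qquad \|Sr^j-\hat Vr^j\|\le(\varepsilon+CC_1\Lambda d)\|r^j\|\le\|r^j\|.$$

Thus $\|Sr^j\|\le2C\|r^j\|$. Summing the second part of (12) gives $\sum_{j\le k}\|r^j\|\le2Cd$. Consequently both $\bar p=p^k-Sr^k$ and $p^{k+1}$ lie within $d+4C^2d=C_1d$ of $p^*$.

By the mean value inequality,

$$\|\Phi(\bar p)-(r^k-LSr^k)\|\le 2C^2C_1d\,\|r^k\|.$$

By (8),

$$r^k-LSr^k=\hat LVr^k+L(\hat Vr^k-Sr^k).$$

Combining these estimates, we obtain

$$\|\Phi(\bar p)\|\le4C^2C_1(\varepsilon+\Lambda d)\|r^k\|\le q\|r^k\|.$$

Since $\|r^{k+1}-\Phi(\bar p)\|\le C\|e^k\|$, the induction is complete. Estimate (11) follows from (12) and (9). □

We now put the algorithm in this form. Suppose that $\gamma$ is defined, or continued, as a smooth solution of $F(\gamma(t))=t^cb$ on $[0,\tau]$, with $J(t)$ invertible for $0<t\le\tau$. Continue $G$ by $G=t^\ell J^{-1}$, and write

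$$\Sigma_if=T\sum_{j<i}\omega_{i,j}\frac{f^{(j)}(\tau)}{j!}(t-\tau)^j.$$

**Lemma 2.4.** *Let $x^0=\gamma(\tau)$. In the variable $t=\tau s$, Jet-MRV reads*

$$p^1=\Sigma_K\gamma,\qquad p^{k+1}=p^k-S\Phi(p^k),\qquad Sr=\Sigma_m(J^{-1}r).$$

*Moreover,*

$$Sr-\hat Vr=(\Sigma_m-T)Q(Gr)+\Sigma_m(t^{-\ell}Vr). \tag{13}$$

*Proof.* Compare coefficients in $F(\gamma(\tau+\tau h))=(1+h)^cF(x^0)$. This shows that the $\xi_j$ are the Taylor coefficients of $\gamma(\tau+\tau h)$. Hence $A,H_1,H_2,\dots$ are those of $J(\tau+\tau h)$, and Step 2 computes those of $(J^{-1}r)(\tau+\tau h)$ for $r=\Phi(p^k)$. As $T$ commutes with scaling of the variable, the first assertion follows.

For (13), apply $\Sigma_m$ to

$$J^{-1}r=t^{-\ell}Gr=t^{-\ell}Vr+Q(Gr)$$

and subtract $\hat Vr=TQ(Gr)$. □

The last term of (13) comes from the pole of $J^{-1}$, and as an operator it may be very large. It does no harm because, by (9), $Vr$ is of second order on the residuals that actually occur.

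It remains to show that charts exist.

**Lemma 2.5.** *Let $F$ be analytic, let $x^0$ lead to $x^*$, and let $F'(x^*)$ be Fredholm. Put $b=F(x^0)$. There are integers $c,\ell\ge1$ such that $x(t^c)$ is analytic on $[0,1]$ and equals $\Gamma(t,0)$ for small $t\ge0$, where $\Gamma$ is an analytic chart of type $(c,\ell)$.*

*Proof.* Complexify the spaces, and extend $F$ holomorphically near $x^*$. Choose a finite-dimensional subspace $Y_0\ni b$ whose sum with the range of $F'(x^*)$ is the whole space. By the implicit function theorem, $F^{-1}(Y_0)$ is a finite-dimensional complex manifold near $x^*$. So Theorem 1.1(i) applies at $(x^*,0)$ to

$$Z=\{(x,\lambda):F(x)=\lambda b\}.$$

At each point $(x(\lambda),\lambda)$ with small $\lambda>0$, the set $Z$ is a smooth curve, because $F'(x(\lambda))$ is invertible. Therefore some one-dimensional component contains these points for a sequence $\lambda_i\downarrow0$. Parametrize it as $(\gamma(t),t^c)$. After passing to a subsequence and multiplying $t$ by a root of unity, we have $\gamma(\lambda_i^{1/c})=x(\lambda_i)$.

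By Theorem 1.1(ii), $J(t)=F'(\gamma(t))$ is invertible for small $t\neq0$, and $G_0(t)=t^\nu J(t)^{-1}$ is holomorphic at $0$ for some $\nu\ge1$.

In a small interval $(0,t_0)$, the set where $\gamma(t)=x(t^c)$ is nonempty and closed. It is open by the inverse function theorem, so it is the whole interval. Thus $x(t^c)$ is analytic at $0$, and $\gamma,G_0$ are real for real $t$. Analyticity on $(0,1]$ follows from the implicit function theorem.

Return to the real spaces. For small $t$ and $w\in Y$, Taylor's formula gives

$$F\big(\gamma(t)+t^\nu G_0(t)w\big)=t^cb+t^{2\nu}\big(w+R(t,w)\big),$$

where

$$R(t,w)=\int_0^1(1-\theta)F''(\gamma+\theta t^\nu G_0w)(G_0w,G_0w)\,d\theta.$$

The map $R$ is analytic and $O(\|w\|^2)$. Hence $w+R(t,w)=\beta$ has an analytic solution $w(t,\beta)$ with $w(t,0)=0$. Then

$$\Gamma(t,\beta)=\gamma(t)+t^\nu G_0(t)w(t,\beta)$$

is a chart of type $(c,2\nu)$. □

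We can now prove the main theorem. Its Fredholm hypothesis is automatic in finite dimension.

**Theorem 2.6.** *Let $F$ be analytic, let $x^0$ lead to $x^*$, and let $F'(x^*)$ be Fredholm. Use summation weights. Then there are $c$ and $\ell$ with the following property. For every $q\in(0,\frac12]$, every $m\ge m_0(q)$ and every $K\ge K_0(m,q)$, the Jet-MRV iterates are defined and*

$$\|x^k-x^*\|\le q^k,\qquad k\ge1.$$

*Any pair $(c,\ell)$ satisfying the conclusion of Lemma 2.5 may be used. The thresholds $m_0$ and $K_0$ also depend on $F$, $x^0$, this pair and the weights.*

*Proof.* Apply Lemma 2.4 with $\tau=1$ and $\gamma(t)=x(t^c)$. The functions $\gamma$ and $G$ are analytic on $[0,1]$. They therefore extend holomorphically to a neighborhood of $\overline\Omega$, for some bounded convex domain $\Omega\supset[0,1]$ in $\mathbb C$ with smooth boundary.

If $f$ is holomorphic near $\overline\Omega$, Cauchy's formula gives

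$$\sum_{j<i}\omega_{i,j}\frac{f^{(j)}(1)}{j!}(t-1)^j=\frac1{2\pi\mathrm i}\int_{\partial\Omega}\frac{f(z)}{z-1}\,\pi_i\!\Big(\frac{t-1}{z-1}\Big)\,dz.$$

Let $t$ range over a closed disc in $\Omega$ centered at $0$. The quotients $(t-1)/(z-1)$ form a compact set. This set misses $[1,\infty)$, since otherwise $z$ would lie on the segment from $1$ to $t$, which is inside $\Omega$.

By (4), the kernel multiplying $f(z)$ tends uniformly to $1/(z-t)$. Cauchy's estimates on the disc now give

$$\|(\Sigma_i-T)f\|\le\eta_i\max_{\partial\Omega}\|f\|,$$

where $\eta_i\to0$ does not depend on $f$.

We have $\max_{\partial\Omega}\|Q(Gr)\|\le C\|r\|$. By (13), condition (10) holds with $\varepsilon=C\eta_m$ and some $\Lambda=\Lambda_m\ge1$ that does not depend on $K$. Also

$$d=\|(\Sigma_K-T)\gamma\|\le C\eta_K.$$

For all large $m$ we have $C_0\varepsilon\le q/2$. For each such $m$ and all large $K$ we have $C_0\Lambda_md\le q/2$. Lemma 2.3 with $e^k=0$ then gives $\|x^k-x^*\|\le C_0dq^{k-1}\le q^k$. □

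For isolated complex roots the hypothesis on $x^0$ holds almost everywhere, and the jet need not be longer than the multiplicity.

**Corollary 2.7.** *Let $x^*\in\mathbb C^n$ be an isolated root of multiplicity $\mu$ of a holomorphic map $F$ into $\mathbb C^n$. Almost every $x^0$ in a neighborhood of $x^*$ leads to $x^*$, and Theorem 2.6 holds for it with $\ell=c\le\mu$.*

*If $F:\mathbb C^n\to\mathbb C^n$ is a proper polynomial map, the same holds for almost every $x^0\in\mathbb C^n$, with a root depending on $x^0$.*

*Proof.* Take $U,B,\Delta$ from Theorem 1.1(iii), and let $\Delta_*$ be the lowest nonzero homogeneous term of $\Delta$. The zero set of $\Delta$ has real dimension at most $2n-2$, so the real rays through it form a null set. Hence almost every $b\in B$ satisfies

$$\Delta(\lambda b)\ne0\quad(0<\lambda\le1),\qquad \Delta_*(b)\ne0.$$

Since $F$ is a local diffeomorphism outside a null set, these conditions hold with $b=F(x^0)$ for almost every $x^0\in U$. The segment $\lambda b$ then lifts to a path from $x^0$, which tends to $x^*$ by properness.

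As $\Delta_*(b)\ne0$, there is $\varepsilon>0$ such that $\Delta(\lambda(b+\beta))\ne0$ on the set

$$\{\lambda\in\mathbb C:0<|\lambda|<\varepsilon\}\times\{\|\beta\|<\varepsilon\}.$$

The solutions in $U$ of $F(x)=\lambda(b+\beta)$ form a $\mu$-sheeted covering of this set, whose fundamental group is $\mathbb Z$. The component containing the end of our path has some number $c\le\mu$ of sheets. It is therefore isomorphic to the covering $(t,\beta)\mapsto(t^c,\beta)$.

We obtain a holomorphic map $\Gamma$, defined for small $t\ne0$, with $F(\Gamma(t,\beta))=t^c(b+\beta)$ and $\Gamma(t,0)=x(t^c)$ for $t>0$. By properness, $\Gamma\to x^*$ as $t\to0$. So $\Gamma$ extends holomorphically to a chart of type $(c,c)$.

A proper polynomial map has finitely many roots and is a locally biholomorphic covering outside an algebraic hypersurface of the target. As above, almost every segment lifts to a path ending at a root. The local argument applies at that root. □

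Near the end of the path, plain weights and explicit parameters suffice. Given a chart, analyticity is not needed.

**Theorem 2.8.** *Let $m\ge\ell$, and let $\Gamma$ be a chart of type $(c,\ell)$ with a bound $M$ of order $m+2\ell$. Use plain weights and $K=m+2\ell-1$. There are $C,\tau_0>0$, depending only on $M,\ell,m$, such that for $x^0=\Gamma(\tau,0)$ with $0<\tau\le\tau_0$,*

$$\|x^k-x^*\|\le C\tau^{m+\ell}\big(C\tau^{m-\ell+1}\big)^{k-1},\qquad k\ge1. \tag{14}$$

*Proof.* For $i\ge\ell$, Taylor's formula applied to $f,f',\dots,f^{(\ell-1)}$ gives

$$\|(\Sigma_i-T)f\|\le C\tau^{i-\ell+1}\max_{[0,\tau]}\|f^{(i)}\|.$$

With $f=\gamma$ and $i=K$ we get $d\le C\tau^{m+\ell}$.

The formula

$$Qf(t)=\int_0^1\frac{(1-\theta)^{\ell-1}}{(\ell-1)!}f^{(\ell)}(\theta t)\,d\theta$$

bounds the $m$-th derivative of $Q(Gr)$ by $C\|r\|$. So the first term of (13) has norm at most $C\tau^{m-\ell+1}\|r\|$.

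For $1\le j\le\ell$, $\Sigma_m(t^{-j})$ equals $\tau^{-j}$ times a fixed polynomial in $t/\tau$ of degree less than $\ell$. So the second term of (13) has norm at most $C\tau^{1-2\ell}\|Vr\|$.

Thus (10) holds with $\varepsilon+\Lambda d\le C\tau^{m-\ell+1}$, and Lemma 2.3 gives (14). □

We return to the setting of [5, 18]. Let $N$ and $X$ be the null space and the range of $F'(x^*)$. Assume $\mathbb R^n=N\oplus X$, with projectors $P_N$ and $P_X$.

**Corollary 2.9.** *Let $F$ be $C^\infty$, and let $\phi\in N$ be a unit vector such that $P_NF''(x^*)(\phi,\cdot)$ is invertible on $N$. Use plain weights, $c=\ell=m=2$ and $K=5$. If $x^0=x^*+\rho(\phi+v)$, where $\rho>0$ and $\rho+\|v\|$ is sufficiently small, then*

$$\|x^k-x^*\|\le\rho\,\big(C(\rho+\|v\|)\big)^k.$$

For $\dim N=1$, taking $\pm\phi$ covers the cones $W_{\rho,\theta}$ of [18] with small $\rho$ and $\theta$.

*Proof.* Define

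$$F_\sigma(y)=(\sigma^{-1}P_X+\sigma^{-2}P_N)F(x^*+\sigma y),\qquad \varphi(\sigma,t,w)=t^{-2}F_\sigma(tP_Nw+t^2P_Xw).$$

Since $F(x^*)=0$ and $P_NF'(x^*)=F'(x^*)P_N=0$, these maps extend smoothly to $\sigma=0$ and $t=0$. We have

$$\varphi(0,0,w)=F'(x^*)P_Xw+\tfrac12P_NF''(x^*)(P_Nw,P_Nw),$$

whose derivative at $w=\phi$ is invertible. Let $w(\sigma,t,b)$ be the local solution of $\varphi=b$. Then

$$\Gamma(t,\beta)=(tP_N+t^2P_X)\,w(\sigma,t,b+\beta)$$

is a chart of type $(2,2)$ for $F_\sigma$. The required invertibility follows from $JG=t^2I$. These charts have a common bound of order $6$ for $(\sigma,b)$ near $(0,\varphi(0,0,\phi))$.

Fix a large $\kappa$, and put

$$\tau=\kappa(\rho+\|v\|),\qquad \sigma=\rho/\tau,\qquad w=\phi+P_Nv+P_Xv/\tau,\qquad b=\varphi(\sigma,\tau,w).$$

Then $\sigma\le1/\kappa$ and $\|w-\phi\|\le\|P_Nv\|+\|P_X\|/\kappa$. For small $\rho+\|v\|$ the local construction therefore applies, and $x^0=x^*+\sigma\Gamma(\tau,0)$.

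With plain weights, the algorithm commutes with affine changes of $x$ and is unchanged when $F$ is multiplied by an invertible matrix. Theorem 2.8 gives $\|x^k-x^*\|\le\sigma C\tau^4(C\tau)^{k-1}$. Since $\sigma\tau=\rho$, the claim follows. □

In Theorem 2.8 the iterate $x^k$ costs $i=m+2\ell-2+m(k-1)$ solves. Hence (14) implies

$$\|x^k-x^*\|\le\big(C\tau^{\,1-(\ell-1)/m}\big)^{i}.$$

By choosing $m$ large, the exponent of $\tau$ per solve can be brought arbitrarily close to $1$. This is the exponent of the chord method at a regular root. A chain example of the kind used in [21] shows that it cannot exceed $1$ in the following class.

A method is *of span type* if it produces vectors $d^1,d^2,\dots$ as follows. With $\mathcal V_i=\operatorname{span}(d^1,\dots,d^i)$, the vector $Ad^{i+1}$ is a linear combination of vectors

$$F^{(j)}(x)(v_1,\dots,v_j),\qquad j\ge0,\quad x\in x^0+\mathcal V_i,\quad v_1,\dots,v_j\in\mathcal V_i.$$

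Its approximation after $i$ solves must lie in $x^0+\mathcal V_i$. The chord method, Broyden's method started with $A$, and Jet-MRV with plain weights are of this type.

**Proposition 2.10.** *Let $c,i\ge1$ and $0<\tau\le\frac14$. There is a polynomial map on $\mathbb R^{i+1}$, with the maximum norm, that has a chart of type $(c,c)$ with bounds independent of $i$ and $\tau$, and for which every method of span type started at $\Gamma(\tau,0)$ has error at least $\tau^{i+1}$ after $i$ solves.*

*Proof.* Use variables $(z,y_1,\dots,y_i)$ and write $y_0=z-\tau$. Let the components of $F$ be $z^c$ and $y_j-(z-\tau)y_{j-1}$, $1\le j\le i$. A chart is given by

$$z=t(1+\beta_0)^{1/c},\qquad y_j=(z-\tau)y_{j-1}+t^c\beta_j.$$

For $|t|,\|\beta\|<\frac18$ we have $|z-\tau|\le\frac12$, so a Neumann series gives uniform bounds of each order.

Here $x^0=(\tau,0,\dots,0)$ and $A$ is diagonal. By induction, $\mathcal V_j$ lies in the span of the first $j$ coordinate vectors. Thus $y_i=0$ after $i$ solves, whereas $y_i=(-\tau)^{i+1}$ at the root. □

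**Remarks.**

1. *Unknown parameters.* Theorem 2.6 gives no a priori values for $c,\ell,m,K$. One can interleave all quadruples, using the same factorization and giving the $j$-th a fraction $2^{-j}$ of the solves. Runs that leave $D$ are dropped. One run converges linearly, so the least residual $\|F\|$ found decreases geometrically in the total number of solves.

2. *Other homotopies.* A path of regular solutions of an analytic equation $\mathcal H(x,\lambda)=0$, $0<\lambda\le1$, is a Newton path of the map $(x,\lambda)\mapsto(\mathcal H(x,\lambda),\lambda)$. Theorem 2.6 therefore applies whenever the path has an endpoint in the domain at which $\partial_x\mathcal H$ is Fredholm.

3. *Errors.* By (11), errors of size $\eta$ in the updates contribute at most $2C_0\eta$, as long as their sum respects the smallness condition of Lemma 2.3. This is linear in $\eta$ at any multiplicity. However, extrapolation over a long path can greatly amplify rounding errors. Theorem 2.6 is a statement about exact arithmetic, and the $m$ and $K$ it requires may be large.

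## 3. Numerical Results

The first example is the one used in [18]:

$$F(x)=\begin{bmatrix}x_1+x_1x_2+x_2^2\\ x_1^2-2x_1+x_2^2\end{bmatrix},\qquad x^*=0,\qquad x^0=(0.05,\,0.1)^T.$$

Take the parameters of Corollary 2.9 and write $p^k(s)=x^k+sv^k$. Steps 1–3 become

$$Au_0=F(x^k)+F'(x^k)v^k,\qquad Au_1=F'(x^k)v^k-H_1u_0,$$

$$x^{k+1}=x^k-u_0+u_1,\qquad v^{k+1}=v^k-u_1.$$

Table 1 lists the iterates, computed by hand and rounded to two digits. The count of solves includes Step 0.

| $k$ | solves | $x_1^k$ | $x_2^k$ |
|---|---|---|---|
| 1 | 4 | $2.1\cdot10^{-4}$ | $-2.7\cdot10^{-4}$ |
| 2 | 6 | $-4.2\cdot10^{-5}$ | $1.1\cdot10^{-4}$ |
| 3 | 8 | $-2.0\cdot10^{-6}$ | $-6.8\cdot10^{-7}$ |
| 4 | 10 | $2.3\cdot10^{-7}$ | $-6.5\cdot10^{-7}$ |
| 5 | 12 | $1.2\cdot10^{-8}$ | $3.1\cdot10^{-9}$ |
| 6 | 14 | $-1.3\cdot10^{-9}$ | $3.7\cdot10^{-9}$ |

Table 1.

The error falls by an average factor of about $0.08$ per step. After eight solves it is about $2\cdot10^{-6}$, against $8\cdot10^{-3}$ for the MRV iterate reported in [18].

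The second example shows that the theorem covers roots where no choice of parameters rescues (2). On $\mathbb R^4$ let

$$F(y,z,v_1,v_2)=(v_1,\;v_2,\;u,\;w^3),\qquad u=y-z^3,\quad w=2y-z^3.$$

The only root is $0$, and it has corank one. The Jacobian is invertible exactly when $zw\ne0$. Subscripts on $y,z,u,w$ below denote the iteration number.

**Proposition 3.1.** *Every starting point with $z_0w_0>0$ leads to $0$, so Theorem 2.6 applies to it. Outside a null set of starting points, the iteration (2) does not converge to $0$ for any sequence $\alpha_k$.*

*Proof.* Along (3) we have $w=\lambda^{1/3}w_0$ and $z^3=\lambda^{1/3}(w_0-2\lambda^{2/3}u_0)$. The last bracket lies between $w_0$ and $z_0^3$, which proves the first claim.

The first step of (2) is a Newton step, and $v_1=v_2=0$ from then on. Only the first two columns of $F'(x)-A$ can be nonzero. Hence $(F'(x^k)-A)F(x^k)=0$ for all $k$, and (2) is the chord method. With $a=1/(3w_0^2)$ and $a'=1/(3z_0^2)$ it reads

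$$y^+=y+u-aw^3,\qquad z^+=z+a'(2u-aw^3).$$

Suppose that an orbit tends to $0$ without reaching it. Since $w=z^3+2u$, along the orbit

$$u^+=(2+o(1))u+O(|z|^9),\qquad z^+=z+O(|u|+|z|^9).$$

If $|u|\ge z^4$ at a sufficiently late step, then $u\neq0$ and $|u^+|\ge\frac32|u|\ge(z^+)^4$. This repeats at every later step and contradicts convergence.

So eventually $|u|<z^4$. Then $w=z^3(1+o(1))$ and $\zeta:=z-2a'y=z(1+o(1))$ have the same sign. But $\zeta^+=\zeta+aa'w^3$, so $|\zeta|$ increases, which is again a contradiction.

Convergence thus requires $z_k=0$ for some $k$. Each $z_k$ is a rational function of $(y_0,z_0)$. Fix $y_0=1$ and let $z_0\to0$. Then $z_1$ has a pole of order $2$ and $y_1$ is bounded. If $z_k$ has a pole of order $j>0$ and $y_k$ one of order at most $j$, then $z_{k+1}$ and $y_{k+1}$ have poles of orders $9j+2$ and $9j$. So no $z_k$ vanishes identically, and the union of their zero sets is null. □
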